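\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\curl}{curl}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{\bf Inexact proximal and Douglas-Rachford iterations with a constant relative tolerance in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Chen, Yu and Han solve absolute value equations by a Douglas-Rachford method that allows nonsummable relative errors and has no correction step. Their analysis rests on a Lipschitz error bound. We determine what is needed in its place. For a nonexpansive map $T$ on Euclidean $\R^n$, call a relative tolerance safe if every inexact orbit converges to a fixed point when there is one, and tends to infinity otherwise. We prove that a positive safe tolerance exists if and only if there is a constant $K$ with $\|x-T^jx\|\le K\|x-T^kx\|$ for all $x$ and all $j\le k$. For the proximal map of any proper closed convex function on $\R^n$, every tolerance below $1$ is safe. The same argument shows that the descent sequences of Attouch, Bolte and Svaiter converge on every such function that has a minimizer, without the Kurdyka-{\L}ojasiewicz property. Averaged piecewise affine maps satisfy the criterion, so it applies to absolute value equations with $\|A^{-1}\|\le1$, solvable or not. In contrast, we give a polynomial monotone operator on $\R^3$ whose resolvent has no positive safe tolerance.
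\end{quote}

\section{Introduction}\label{sec:intro}
Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for $x\in\R^n$ with
\begin{equation}\label{eq:ave}
Ax-|x|-b=0,
\end{equation}
where $|\cdot|$ acts on each component. For $\|A^{-1}\|\le1$, Chen, Yu and Han \cite{CYH} proposed an inexact Douglas-Rachford splitting method. Without preconditioning, and after a linear change of variables, it has the form
\begin{equation}\label{eq:orbit}
\|x^{k+1}-Tx^k\|\le\alpha\|x^k-Tx^k\|,\qquad k=0,1,\dots,
\end{equation}
with $T$ nonexpansive. The tolerance $\alpha$ need not decrease, and the approximate solution of each subproblem is accepted as it is. We call a sequence satisfying \eqref{eq:orbit} an \emph{$\alpha$-orbit}. We call $\alpha$ \emph{safe} for $T$ if
\begin{itemize}
\item every $\alpha$-orbit converges to a fixed point, in case $T$ has one;
\item every $\alpha$-orbit satisfies $\|x^k\|\to\infty$, in case $T$ has none.
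\end{itemize}
These are the two properties sought in \cite{CYH}. The tolerance there depends on the constant $\mu$ in the error bound
\begin{equation}\label{eq:eb}
\dist(x,\Fix T)\le\mu\|x-Tx\|.
\end{equation}
Such a bound holds on bounded sets when $T$ is piecewise affine and has a fixed point \cite{Rob}, but it fails for many convex problems. This raises the question of when a constant tolerance is safe.

The question goes back to the proximal point method. For a maximal monotone operator $M$, Rockafellar \cite{Rock} accepts $x^{k+1}$ when
\begin{equation}\label{eq:rock}
\|\lambda_kg^{k+1}+x^{k+1}-x^k\|\le\alpha_k\|x^{k+1}-x^k\|\quad\text{for some } g^{k+1}\in M(x^{k+1}),
\end{equation}
and requires $\sum_k\alpha_k<\infty$. Solodov and Svaiter \cite{SS} allow a constant tolerance by adding a projection step. Eckstein and Yao \cite{EY} give relative-error versions of Douglas-Rachford splitting in the same spirit. Without the added step a constant tolerance can fail \cite{SS}, even for subdifferentials in Hilbert space \cite{GIS}. Recent work still assumes either summability or a correction \cite{LSV}, or treats the different model of bounded absolute errors \cite{LMT}.

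For $M=\partial f$ the uncorrected method is a descent method, which gives information on its cluster points \cite{HS}. Convergence of the whole sequence is usually obtained from the Kurdyka-{\L}ojasiewicz (KL) property. Attouch, Bolte and Svaiter \cite{ABS} do this for sequences satisfying
\begin{equation}\label{eq:abs}
\begin{gathered}
f(x^{k+1})+\beta_1\|x^{k+1}-x^k\|^2\le f(x^k),\\
\|g^{k+1}\|\le\beta_2\|x^{k+1}-x^k\|\quad\text{for some }g^{k+1}\in\partial f(x^{k+1}),
\end{gathered}
\end{equation}
with constants $\beta_1,\beta_2>0$. Convexity does not imply the KL property \cite{BDLM}, and several classical descent methods fail to converge on smooth convex functions in the plane \cite{BP}.

Exact gradient curves and exact proximal sequences of convex functions are better understood. They are self-contracted, and hence of finite length when bounded \cite{MP,DDDL}. Rectifiability survives a relaxation of self-contractedness whose size depends on the dimension \cite{DDD}.

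We prove two main results, both in Euclidean $\R^n$ and, as far as we know, both new.
\begin{enumerate}[(i)]
\item A nonexpansive map $T$ has a positive safe tolerance if and only if there is $K\ge1$ such that
\begin{equation}\label{eq:bt}
\|x-T^jx\|\le K\|x-T^kx\|\qquad\text{for all }x\in\R^n,\ 0\le j\le k
\end{equation}
(Theorem~\ref{thm:main}). Borrowing a term used for curves, we then say that $T$ has \emph{bounded turning}. The condition involves only exact orbits, and the tolerance depends only on $n$ and $K$.
\item For the proximal map of a proper closed convex function $f$, every $\alpha<1$ is safe. The same conclusions hold for \eqref{eq:rock} with $M=\partial f$, $\alpha_k\equiv\alpha<1$ and $\inf_k\lambda_k>0$, and for all sequences satisfying \eqref{eq:abs} (Theorem~\ref{thm:convex}). No error bound, KL property or boundedness is assumed.
\end{enumerate}

Section~\ref{sec:pre} collects notation and three elementary lemmas. Section~\ref{sec:length} proves the length estimates behind (i) and (ii), and gives a test for \eqref{eq:bt}. Section~\ref{sec:met} derives the convergence theorems and returns to the AVE. Section~\ref{sec:ex} contains two counterexamples, and Section~\ref{sec:con} concludes.

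\section{Preliminaries}\label{sec:pre}
Vector norms are Euclidean and matrix norms are spectral. A map $T:\R^n\to\R^n$ is \emph{nonexpansive} if it is $1$-Lipschitz. It is \emph{$\theta$-averaged}, $0<\theta<1$, if $T=(1-\theta)I+\theta T_0$ with $T_0$ nonexpansive.

Let $x^0,\dots,x^N$ be any points of $\R^n$. A \emph{window} $W=[p,q]$, $0\le p\le q\le N$, has the \emph{points} $x^p,\dots,x^q$ and the \emph{steps} $k=p,\dots,q-1$. Step $k$ has length $\|x^{k+1}-x^k\|$. We write $\ell(W)$ for the total length of the steps and $D(W)$ for the diameter of the set of points. For weights $w_k\ge0$, $w(W)$ is the sum of $w_k$ over the steps of $W$. When a map $T$ is given, we put $e_k=\|x^{k+1}-Tx^k\|$, so that $e(W)$ is the total error made in $W$.

The first lemma says that the squared distance to the mean of a window has small variation, however long the window is.

\begin{lem}\label{lem:mean}
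Let $T$ be nonexpansive, let $W=[p,q]$ with $m=q-p\ge1$, and let $z=\frac1m\sum_{l=p}^{q-1}x^l$. Then
\[
\sum_{k=p}^{q-1}\Bigl|\|x^{k+1}-z\|^2-\|x^k-z\|^2\Bigr|\le D(W)\bigl(6\|x^p-x^q\|+8e(W)\bigr).
\]
\end{lem}
\begin{proof}
Write $D=D(W)$ and $\delta=\|x^p-x^q\|$. For steps $k,l$ of $W$ we have $\|x^{k+1}-x^{l+1}\|\le\|x^k-x^l\|+e_k+e_l$, and therefore
\[
\|x^{k+1}-x^{l+1}\|^2-\|x^k-x^l\|^2\le2D(e_k+e_l).
\]
Average over $l$. The function $y\mapsto\frac1m\sum_{l=p}^{q-1}\|y-x^l\|^2$ differs from $\|y-z\|^2$ by a constant, and $\|x^{k+1}-x^p\|^2-\|x^{k+1}-x^q\|^2\le2D\delta$. Hence
\[
\|x^{k+1}-z\|^2-\|x^k-z\|^2\le2De_k+2D\bigl(\delta+e(W)\bigr)/m.
\]
The positive parts of these increments sum to at most $2D\delta+4De(W)$. The increments themselves sum to at least $-2D\delta$. The bound follows.
\end{proof}

\begin{lem}\label{lem:shadow}
If $T$ is nonexpansive and satisfies \eqref{eq:bt}, then every window $W=[p,q]$ satisfies $D(W)\le2K\|x^p-x^q\|+4Ke(W)$.
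\end{lem}
\begin{proof}
For $p\le k\le q$ we have $\|x^k-T^{k-p}x^p\|\le e(W)$. Thus \eqref{eq:bt} gives $\|x^k-x^p\|\le e(W)+K(\|x^p-x^q\|+e(W))$, and $D(W)$ is at most twice this bound.
\end{proof}

We also need a discrete form of the Hardy-Littlewood maximal inequality.

\begin{lem}\label{lem:max}
Let $U$ be a window with weights $w_k\ge0$, and let $\lambda>0$. The steps that belong to some window $V\subseteq U$ with $w(V)>\lambda\ell(V)$ have total length at most $2w(U)/\lambda$.
\end{lem}
\begin{proof}
A minimal family of such windows covering these steps covers no step more than twice. Sum $\ell(V)\le w(V)/\lambda$ over that family.
\end{proof}

\section{Length estimates in place of the error bound}\label{sec:length}
We begin with the estimate used for convex functions. Think of the inequality $h_k(y)\le0$ below as a cut that removes $x^k$, with a margin proportional to the step, and keeps all later points. The lemma says that some cut removes $x^0$ with a margin proportional to the whole length. A small violation of the cuts is allowed so that we can use induction on $n$.

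\begin{lem}\label{lem:cuts}
For every $n\ge0$ and $c\in(0,1]$ there is $\delta_n\in(0,1)$ with the following property. Let $N\ge1$ and $x^0,\dots,x^N\in\R^n$. For $0\le k<N$ let $v^k\in\R^n$ and $s_k>0$ satisfy $\|v^k\|\le1$ and $\|x^{k+1}-x^k\|\le s_k$. Put
\[
L(p,q)=\sum_{k=p}^{q-1}s_k,\qquad h_k(y)=cs_k-\ip{v^k}{y-x^k}.
\]
If $h_k(x^l)\le\delta_nL(k,l)$ whenever $k<l\le N$, then $\max_kh_k(x^0)\ge\delta_nL(0,N)$.
\end{lem}
\begin{proof}
For $n=0$ take $\delta_0=c/2$. The hypothesis then fails for $l=k+1$, so there is nothing to prove. Let $n\ge1$, and put $\varepsilon=\delta_{n-1}/2$ and $\kappa=c\varepsilon/4$. Choose a finite subset $Z$ of the ball $\{\|\eta\|\le2\}$ such that every point of the ball is within $\kappa\varepsilon/(4n)$ of $Z$. Let $m=|Z|$ and
\[
\delta=\delta_n=\tfrac15\,\varepsilon\,(1+4/\kappa)^{-m}.
\]
Write $L=L(0,N)$. Suppose that the hypothesis holds but $h_k(x^0)<\delta L$ for all $k$.

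\emph{Step 1: flat windows.} Call a window $[p,q]$, $p<q$, \emph{flat} if there is a unit vector $u$ with $|\ip{v^k}{u}|\le\varepsilon$ for all its steps $k$. Project its points and its vectors $v^k$ onto $u^\perp$. This changes $h_k(x^l)$ by at most $\varepsilon\|x^l-x^k\|$. Since $\delta+\varepsilon\le\delta_{n-1}=2\varepsilon$, the projected data satisfy the hypothesis in dimension $n-1$. Undoing the projection in the conclusion gives
\begin{equation}\label{eq:flat}
\max_{p\le k<q}h_k(x^p)\ge\varepsilon L(p,q).
\end{equation}

\emph{Step 2: blocks and their labels.} Starting at $0$, split off shortest non-flat windows one after another, and call them \emph{blocks}. What remains at the end is flat or has no steps.

Let $[p,q]$ be a block, $r=L(p,q)$ and $r'=L(p,q-1)$. If $r'\le cr/4$, then $h_{q-1}(x^p)\ge c(r-r')-r'\ge cr/2$. Otherwise we apply \eqref{eq:flat} to the flat window $[p,q-1]$. In both cases some step $k_0$ of the block has $h_{k_0}(x^p)\ge\kappa r$.

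The block is not flat, so its vectors $v^k$ span $\R^n$. Choose $v^{k_1},\dots,v^{k_n}$ among them with the largest absolute determinant. By Cramer's rule every $v^k$ of the block is a combination of these with coefficients in $[-1,1]$. Non-flatness then gives
\[
\sum_{i=1}^n|\ip{v^{k_i}}{u}|\ge\varepsilon\|u\|\qquad\text{for all }u\in\R^n.
\]
Let $H(y)=\max\{0,h_p(y),\dots,h_{q-1}(y)\}$. For each step $k$ of the block,
\[
\ip{v^k}{y-x^p}=h_k(x^p)-h_k(y)\ge-r-H(y),
\]
and so $\ip{v^k}{y-x^p}\ge|\ip{v^k}{y-x^p}|-2r-2H(y)$. With $\xi=\frac1n\sum_{i=1}^nv^{k_i}$ we obtain
\[
\ip{\xi}{y-x^p}\ge\frac\varepsilon n\|y-x^p\|-2r-2H(y),\qquad
\ip{v^{k_0}}{y-x^p}\ge\kappa r-H(y).
\]
Choose $\zeta\in Z$ within $\kappa\varepsilon/(4n)$ of $v^{k_0}+\frac\kappa4\xi$, and call it the \emph{label} of the block. The term in $\|y-x^p\|$ pays for this rounding, and we get
\begin{equation}\label{eq:label}
\ip{\zeta}{y-x^p}\ge\frac\kappa2\,r-2H(y)\qquad\text{for all }y\in\R^n.
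\end{equation}

\emph{Step 3: summation.} Let the blocks with label $\zeta$ start at $p_1<\dots<p_t$, and let $L_\zeta$ be the sum of their numbers $r$. For $i<t$, apply \eqref{eq:label} to the $i$th of them with $y=x^{p_{i+1}}$; here $H(y)\le\delta L(p_i,p_{i+1})$. Apply it to the last one with $y=x^0$; here $H(y)\le\delta L$. The left sides telescope, so
\[
\frac\kappa2L_\zeta-4\delta L\le\ip{\zeta}{x^0-x^{p_1}}\le2L(0,p_1).
\]
Order the labels by first appearance, and let $S_j$ be the sum of $L_\zeta$ over the first $j$ labels. For the $j$th label, $L(0,p_1)\le S_{j-1}$. Hence
\[
S_j+2\delta L\le(1+4/\kappa)(S_{j-1}+2\delta L).
\]
The sum $S$ of $L_\zeta$ over all labels is therefore at most $2\delta L(1+4/\kappa)^m$.

Finally apply \eqref{eq:flat} to the flat remainder, whose first point is within $S$ of $x^0$. This gives $\delta L>\varepsilon(L-S)-S$, which also holds trivially if the remainder has no steps. Thus $\varepsilon L<\delta L+2S\le5\delta(1+4/\kappa)^mL=\varepsilon L$, a contradiction.
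\end{proof}

\begin{thm}\label{thm:nested}
For every $n$ and $c\in(0,1]$ there is $\Gamma=\Gamma(n,c)$ with the following property. Let $C_1\supseteq\dots\supseteq C_N$ be closed convex subsets of $\R^n$, let $x^0\in\R^n$, and suppose that
\begin{equation}\label{eq:nested}
x^{k+1}\in C_{k+1},\qquad c\,\|x^{k+1}-x^k\|\le\dist(x^k,C_{k+1}),\qquad0\le k<N.
\end{equation}
Then $\ell([0,N])\le\Gamma\dist(x^0,C_N)$.
\end{thm}
\begin{proof}
Discard the steps of length zero; we may assume that some step remains. Let $s_k=\|x^{k+1}-x^k\|$, and let $v^k$ be the unit vector from $x^k$ towards its projection onto $C_{k+1}$. Then $h_k\le0$ on $C_{k+1}$, which contains $C_N$ and all later points. Since $h_k$ is $1$-Lipschitz, $h_k(x^0)\le\dist(x^0,C_N)$. Lemma~\ref{lem:cuts} gives the claim with $\Gamma=1/\delta_n$.
\end{proof}

\begin{rem}
For $c=1$ the steps are exact projections, and Theorem~\ref{thm:nested} is a form of the known length bound for self-contracted curves \cite{MP,DDDL}. Measuring progress along fixed directions is an idea from that literature. Splitting into shortest blocks is in the spirit of Meshulam's theorem on products of affine contractions \cite{Mes}. The new point is that $c$ may be arbitrarily small.
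\end{rem}

A general nonexpansive map has no level sets to cut with, so it needs a different argument.

\begin{thm}\label{thm:length}
Let $T:\R^n\to\R^n$ be nonexpansive and satisfy \eqref{eq:bt}. Then all points $x^0,\dots,x^N\in\R^n$ satisfy
\begin{equation}\label{eq:length}
\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|\le C\Bigl(\|x^N-x^0\|+\sum_{k=0}^{N-1}\|x^{k+1}-Tx^k\|\Bigr)
\end{equation}
with $C=5K(2^{20}nK^3)^{(n+1)(n+2)}$.
\end{thm}
\begin{proof}
Put $B=64nK$, $\Lambda=2^{14}K^2B=2^{20}nK^3$ and $Q=\Lambda^{n+2}$. Call a window $U$ of positive length \emph{$(j,\varepsilon)$-crowded} if there are $z_1,\dots,z_j\in\R^n$ such that, with the weights
\[
w_k=e_k+\sum_{i=1}^j\bigl|\|x^{k+1}-z_i\|-\|x^k-z_i\|\bigr|,
\]
the following hold:
\begin{enumerate}[(a)]
\item $D(U)+w(U)\le\varepsilon\ell(U)$;
\item $x\ne z_i$ and $\|x-z_i\|\ge BD(U)$ for every point $x$ of $U$ and every $i$;
\item for every point $x$ of $U$ and all $i\ne i'$, the cosine of the angle between $x-z_i$ and $x-z_{i'}$ has absolute value less than $1/n$.
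\end{enumerate}
No window is $(n+1,\varepsilon)$-crowded, since by (c) we would have $n+1$ unit vectors in $\R^n$ with a strictly diagonally dominant Gram matrix.We claim that if $U$ is $(j,\varepsilon)$-crowded and $0<\varepsilon\le1/Q$, then $U$ contains a $(j+1,Q\varepsilon)$-crowded window. Granting this, $[0,N]$ is not $(0,Q^{-n-1})$-crowded. So $\ell\le Q^{n+1}(D+e)$ on $[0,N]$, and Lemma~\ref{lem:shadow} gives \eqref{eq:length}. We now prove the claim.

\emph{Step 1: a scale at which the diameter dominates the weights.} Each step of $U$ has length at most $\varepsilon\ell(U)$. The steps with less than $\ell(U)/8$ of length on one of their two sides therefore have total length at most $(1/4+2\varepsilon)\ell(U)$. Lemma~\ref{lem:max} with $\lambda=8\varepsilon$ excludes at most a further $\ell(U)/4$. So there is a step $k_0$ of positive length, with at least $\ell(U)/8$ on each side, such that $w(V)\le8\varepsilon\ell(V)$ for all windows $V\subseteq U$ containing it.

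Among these windows, take a longest one $V$ with $D(V)\ge\Lambda\varepsilon\ell(V)$; the single step $k_0$ has this property. Its length $h$ is at most $\ell(U)/\Lambda$ by (a). Hence there is room in $U$ for windows $V_-$ and $V_+$ of length at least $h$ adjoining $V$ on the left and on the right. Choose them with as few steps as possible, and put $W=V_-\cup V\cup V_+$ and $d=D(W)$.

We have $\ell(W)\le3h+2d$, and the choice of $V$ gives $d<\Lambda\varepsilon\ell(W)\le\ell(W)/8$. Therefore $\ell(W)\le4h$, and
\begin{equation}\label{eq:scale}
\Lambda\varepsilon h\le D(V)\le d\le4\Lambda\varepsilon h,\qquad e(W)\le w(W)\le32\varepsilon h\le32d/\Lambda.
\end{equation}
Let $\rho=d/(32KB)$. Then $4Ke(W)\le\rho/4$, so Lemma~\ref{lem:shadow} gives
\begin{equation}\label{eq:sep}
\|x^p-x^q\|\ge\frac{D([p,q])}{4K}\qquad\text{if }[p,q]\subseteq W\text{ and }D([p,q])\ge\rho/2.
\end{equation}

\emph{Step 2: a new center.} Let $z_{j+1}=z$ be the mean of $W$ from Lemma~\ref{lem:mean}, and let $w'$ be the weights with this center added. Since $D(V)\ge d/4$, \eqref{eq:sep} shows that every point of $V_-$ is at least $d/(16K)$ from every point of $V_+$. Hence one of these two windows, call it $V'$, has all its points at distance at least $d/(32K)=B\rho$ from $z$.

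By Lemma~\ref{lem:mean} the variation of $\|x^k-z\|^2$ on $W$ is at most $7d^2$. So the variation of $\|x^k-z\|$ on $V'$ is at most $112Kd$, and
\begin{equation}\label{eq:neww}
w'(V')\le113Kd.
\end{equation}

Next let $x$ be a point of $V'$, let $i\le j$, and put $R=\|x-z_i\|\ge Bd$. Every point $y$ of $W$ satisfies $\bigl|\|y-z_i\|-R\bigr|\le w(W)\le d$. From the identity $2\ip{x-z_i}{y-x}=\|y-z_i\|^2-R^2-\|y-x\|^2$ we get
\[
\frac{|\ip{x-z_i}{y-x}|}{R}\le w(W)+\frac{d^2}{R}<\frac{2d}{B}.
\]
By averaging, this also holds for $y=z$. Dividing by $\|x-z\|\ge d/(32K)$ shows that the new cosines are less than $64K/B=1/n$ in absolute value. So (c) holds on $V'$.

\emph{Step 3: localization.} Let $p_1$ be the first index of $V'$. Let $p_{i+1}$ be the first index of $V'$ after $p_i$ with $\|x^{p_{i+1}}-x^{p_i}\|>\rho/2$, as long as there is one. By \eqref{eq:sep} the points $x^{p_i}$ are pairwise at least $\rho/(8K)$ apart. A volume comparison bounds their number by $(1+16Kd/\rho)^n\le\Lambda^n$.

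Remove from $V'$ the steps $p_i-1$ for $i\ge2$. Their total length is at most $\Lambda^nd\le4\Lambda^{n+1}\varepsilon h\le h/2$. What is left consists of at most $\Lambda^n$ windows, each of diameter at most $\rho$. The longest of them, $U'$, has $\ell(U')\ge h/(2\Lambda^n)$ and satisfies (b) and (c) for all $j+1$ centers. By \eqref{eq:scale} and \eqref{eq:neww},
\[
D(U')+w'(U')\le114Kd\le912K\Lambda^{n+1}\varepsilon\,\ell(U')\le Q\varepsilon\,\ell(U').
\]
This is (a), and the claim is proved.
\end{proof}

We next give a test for \eqref{eq:bt} that does not involve iterating $T$. Put $F=I-T$ and $\Delta(x,y)=\ip{Fx-Fy}{x-y}$, which is nonnegative when $T$ is nonexpansive. Consider the condition
\begin{equation}\label{eq:three}
|\ip{Fx-Fz}{y-z}|\le\sigma\bigl(\Delta(x,y)+\Delta(y,z)+\Delta(z,x)\bigr)\qquad\text{for all }x,y,z.
\end{equation}
It is a variant of angle boundedness; see \cite{BH}.

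\begin{thm}\label{thm:three}
If $T$ is $\theta$-averaged and satisfies \eqref{eq:three}, then \eqref{eq:bt} holds with $K=28+48\sigma/(1-\theta)$.
\end{thm}
\begin{proof}
Let $N\ge1$, $x^k=T^kx$, $D=D([0,N])$ and $\delta=\|x^0-x^N\|$. We show that $D\le K\delta$. All averages below are over indices in $\{0,\dots,N-1\}$.

Averagedness gives $2(1-\theta)\Delta(x,y)\le\|x-y\|^2-\|Tx-Ty\|^2$. Summing over pairs of iterates,
\[
2(1-\theta)\sum_{k,l=0}^{N-1}\Delta(x^k,x^l)\le2\sum_{l=1}^{N-1}\bigl(\|x^0-x^l\|^2-\|x^N-x^l\|^2\bigr)\le4ND\delta.
\]
So the average $\bar\Delta$ of $\Delta(x^k,x^l)$ satisfies $N\bar\Delta\le2D\delta/(1-\theta)$.

Let $z$ be the average of the $x^k$, and let $\bar F=(x^0-x^N)/N$ be the average of the $Fx^k$. Then $\ip{Fx^k-\bar F}{x^l-z}$ is the average over $i$ and $j$ of
\[
\ip{Fx^k-Fx^i}{x^l-x^i}-\ip{Fx^k-Fx^i}{x^j-x^i}.
\]
By \eqref{eq:three}, its absolute value has average at most $6\sigma\bar\Delta$ over $k$ and $l$. Hence some $l$ satisfies
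\[
\sum_{k=0}^{N-1}|\ip{Fx^k}{x^l-z}|\le\Bigl(1+\frac{12\sigma}{1-\theta}\Bigr)D\delta.
\]
The left side is the variation of $\ip{x^k}{x^l-z}$ along the orbit. It is at least $\ip{x^l-x^i}{x^l-z}$ for each $i$, and hence at least $\|x^l-z\|^2$. By Lemma~\ref{lem:mean}, $\|x^k-z\|^2\le\|x^l-z\|^2+6D\delta$ for all $k\le N$. Therefore $D^2\le4\max_k\|x^k-z\|^2\le KD\delta$.
\end{proof}

\begin{lem}\label{lem:pa}
Let $T$ be nonexpansive. Suppose that $\R^n$ is covered by $m$ convex polyhedra with nonempty interiors, on which $F$ is affine with linear parts $B_1,\dots,B_m$. Let $\tau$ be the largest norm of the pseudoinverses $B_i^\dagger$. Then \eqref{eq:three} holds with $\sigma=6+288m\tau$.
\end{lem}
\begin{proof}
Since $\|I-B_i\|\le1$, we have $\|B_iu\|^2\le2\ip{B_iu}{u}$, and the kernel of $B_i$ is orthogonal to its range. Hence
\begin{equation}\label{eq:sector}
|\ip{B_iu}{v}|=|\ip{B_iu}{B_i^\dagger B_iv}|\le\tau\bigl(\ip{B_iu}{u}+\ip{B_iv}{v}\bigr).
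\end{equation}
Fix $x,y,z$. Let $a=\ip{Fx-Fz}{y-z}$, let $S$ be the sum of the three values of $\Delta$, and let $P$ be the matrix with columns $x-z$ and $y-z$. On $\R^2$ define the monotone piecewise affine maps
\[
G(p)=P^T\bigl(F(z+Pp)-Fz\bigr),\qquad H(p)=G(p)-a(-p_2,p_1).
\]
Let $\Omega$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The values of $H$ at these vertices are
\[
(0,0),\qquad(\Delta(x,z),0),\qquad\bigl(\Delta(x,z)+\Delta(y,z)-\Delta(x,y),\ \Delta(y,z)\bigr),
\]
each of $\ell_1$-norm at most $2S$. The tangential component of $H$ is monotone along each edge, so the circulation of $H$ around $\Omega$ is at most $6S$ in absolute value. By Green's theorem,
\begin{equation}\label{eq:green}
|a|\le6S+\int_\Omega|\curl G|.
\end{equation}

For $p,q\in\Omega$, with $v$ ranging over the vertices, monotonicity gives
\[
\ip{H(p)}{q-p}\le\max_v\ip{H(p)}{v-p}\le\max_v\ip{H(v)}{v-p}\le2S.
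\]
If $H$ is affine on a segment $[p,q]\subseteq\Omega$, we apply this at each of the two points that trisect the segment, towards the nearer endpoint. The result is $\ip{H(q)-H(p)}{q-p}\le36S$.

Let $\Omega_i$ be the convex set of $p\in\Omega$ for which $z+Pp$ lies in the $i$th polyhedron. We have shown that $\ip{B_iPu}{Pu}\le36S$ for $u\in\Omega_i-\Omega_i$. A largest triangle in $\Omega_i$ has at least a quarter of the area of $\Omega_i$. If $u$ and $v$ are two of its sides, \eqref{eq:sector} gives
\[
\int_{\Omega_i}|\curl G|\le2\,\bigl|\ip{B_iPu}{Pv}-\ip{B_iPv}{Pu}\bigr|\le288\tau S.
\]
Sum over $i$ and use \eqref{eq:green}.
\end{proof}

\section{The methods and convergence}\label{sec:met}
We first treat the general iteration \eqref{eq:orbit}. Write $r_k=\|x^k-Tx^k\|$.

\begin{thm}\label{thm:main}
For a nonexpansive map $T:\R^n\to\R^n$ the following are equivalent:
\begin{enumerate}[(a)]
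\item some $\alpha>0$ is safe for $T$;
\item for some $\alpha>0$, every periodic $\alpha$-orbit is constant;
\item $T$ has bounded turning;
\item there is $C\ge1$ such that \eqref{eq:length} holds for all finite sequences.
\end{enumerate}
More precisely, (b) gives \eqref{eq:bt} with $K=3+1/\alpha$. Under (d), every $\alpha\le1/(4C)$ is safe, and every $\alpha$-orbit satisfies
\begin{equation}\label{eq:sums}
\sum_{i<k}r_i\le2C\|x^k-x^0\|,\qquad\text{and}\qquad\sum_{i\ge k}r_i\le8C\dist(x^k,\Fix T)\ \text{ if }\Fix T\ne\emptyset.
\end{equation}
\end{thm}
\begin{proof}
The implication (a)$\Rightarrow$(b) is clear, and (c)$\Rightarrow$(d) is Theorem~\ref{thm:length}.

(b)$\Rightarrow$(c). Suppose that $j\le k$ and $\|x-T^jx\|>(3+1/\alpha)\delta$, where $\delta=\|x-T^kx\|$. We use the errors to close the orbit. Put $y^0=T^kx$. Given $y^i$, let $t_i=\|y^i-Ty^i\|$, and let $y^{i+1}$ be the point nearest to $T^{i+1}x$ in the closed ball of radius $\alpha t_i$ about $Ty^i$. This is an $\alpha$-orbit, and $d_i=\|y^i-T^ix\|$ satisfies
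\[
d_0=\delta,\qquad d_{i+1}\le\max\{0,d_i-\alpha t_i\}.
\]
If $d_j>0$, then $\alpha\sum_{i<j}t_i\le\delta$. This gives $\|y^j-y^0\|\le(1+1/\alpha)\delta$ and so $\|x-T^jx\|\le(3+1/\alpha)\delta$, contrary to our assumption. Hence $d_j=d_k=0$. Thus $y^k=y^0$, while $\|y^j-y^0\|\ge\|x-T^jx\|-\delta>0$. Repeating $y^0,\dots,y^{k-1}$ gives a nonconstant periodic $\alpha$-orbit.

(d)$\Rightarrow$(a). Let $\alpha\le1/(4C)$ and $R_k=\sum_{i<k}r_i$. Step $i$ has length between $(1-\alpha)r_i$ and $(1+\alpha)r_i$. So \eqref{eq:length} gives $(1-\alpha-C\alpha)R_k\le C\|x^k-x^0\|$, which implies the first inequality in \eqref{eq:sums}.

If $z\in\Fix T$, nonexpansiveness gives $\|x^k-x^0\|\le2\|x^0-z\|+\alpha R_k$. Hence $R_k\le8C\|x^0-z\|$. Applying this to the tails of the orbit gives the second inequality.

If $R_k$ is bounded, the orbit has finite length and $r_k\to0$, so it converges to a fixed point. This happens whenever $\Fix T\ne\emptyset$. If $\Fix T=\emptyset$, then $R_k\to\infty$, and the first inequality gives $\|x^k\|\to\infty$.
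\end{proof}

For convex minimization the tolerance does not have to be small.

\begin{thm}\label{thm:convex}
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, closed and convex, and let $0\le\alpha<1$. Suppose that $\{x^k\}$ satisfies one of the following:
\begin{enumerate}[(a)]
\item it is an $\alpha$-orbit of $T=(I+\lambda\partial f)^{-1}$, where $\lambda>0$;
\item it satisfies \eqref{eq:rock} with $M=\partial f$, $\alpha_k\equiv\alpha$ and $\inf_k\lambda_k>0$;
\item it satisfies \eqref{eq:abs} with $\beta_1,\beta_2>0$.
\end{enumerate}
If $f$ has a minimizer, the sequence has finite length and converges to a minimizer. In cases (a) and (b) its length is at most $\Gamma\bigl(n,\frac{1-\alpha}2\bigr)\dist(x^0,\operatorname{argmin}f)$. If $f$ has no minimizer, then $\|x^k\|\to\infty$.
\end{thm}
\begin{proof}
Put $s_k=\|x^{k+1}-x^k\|$. If $\sum_ks_k<\infty$, the sequence converges, with $r_k\to0$ in case (a) and $g^k\to0$ in the other cases. Since $T$ is continuous and $\partial f$ has a closed graph, the limit is a minimizer.

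In cases (a) and (b) we will verify \eqref{eq:nested}, with $c=(1-\alpha)/2$, for nested sets $C_k$ that contain all minimizers. This is enough. If there is a minimizer, Theorem~\ref{thm:nested} gives the stated bound on the length. If there is none, the length is infinite, and $\Gamma\|x^N-x^0\|\ge\ell([0,N])\to\infty$.

(a) The Moreau envelope $\phi(x)=\min_y\{\lambda f(y)+\frac12\|x-y\|^2\}$ is convex and has the same minimizers as $f$. Its gradient $I-T$ is $1$-Lipschitz. Therefore
\[
\phi(x^{k+1})-\phi(x^k)\le\ip{\nabla\phi(x^k)}{x^{k+1}-x^k}+\tfrac12s_k^2=\tfrac12(e_k^2-r_k^2)\le-\tfrac12(1-\alpha^2)r_k^2.
\]
So the sets $C_k=\{\phi\le\phi(x^k)\}$ are nested. For $y\in C_{k+1}$, convexity gives $r_k\|x^k-y\|\ge\phi(x^k)-\phi(y)\ge\frac12(1-\alpha^2)r_k^2$. Since $s_k\le(1+\alpha)r_k$, we obtain \eqref{eq:nested}.

(b) By \eqref{eq:rock},
\[
\lambda_k\ip{g^{k+1}}{x^k-x^{k+1}}\ge(1-\alpha)s_k^2,\qquad\lambda_k\|g^{k+1}\|\le2s_k.
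\]
In particular $f(x^{k+1})\le f(x^k)$, so the sets $C_k=\{f\le f(x^k)\}$, $k\ge1$, are nested. For $y\in C_{k+1}$ we have $\ip{g^{k+1}}{x^{k+1}-y}\ge0$. Hence $2s_k\|x^k-y\|\ge\lambda_k\ip{g^{k+1}}{x^k-y}\ge(1-\alpha)s_k^2$, which gives \eqref{eq:nested}.

(c) Suppose that $\sum_ks_k=\infty$. We must show that $f$ has no minimizer and that $\|x^k\|\to\infty$. No $x^k$ is a minimizer, since the sequence would be constant from there on. So $g^{k+1}\ne0$ and $s_k>0$ for all $k\ge0$.

Let $k_0<k_1<\cdots$ be the indices $k\ge1$ with $s_k\ge s_{k-1}/2$. There are infinitely many, and $\ell([k_i,k_{i+1}])\le2s_{k_i}$. Thus $\sum_is_{k_i}=\infty$. Put $y^i=x^{k_i}$ and $C_i=\{f\le f(y^i)\}$. For $k=k_i$, convexity and \eqref{eq:abs} give
\[
2s_k\ge\|y^{i+1}-y^i\|\ge\dist(y^i,C_{i+1})\ge\frac{f(x^k)-f(x^{k+1})}{\|g^k\|}\ge\frac{\beta_1s_k^2}{\beta_2s_{k-1}}\ge\frac{\beta_1}{2\beta_2}\,s_k.
\]
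So $\{y^i\}$ has infinite length and satisfies \eqref{eq:nested} with $c=\min\{1,\beta_1/(4\beta_2)\}$. By Theorem~\ref{thm:nested}, $\dist(y^0,C_i)\to\infty$. The set $C_i$ contains all minimizers and all $x^k$ with $k\ge k_i$, so both assertions follow.
\end{proof}

The range $\alpha<1$ in (a) cannot be enlarged, because every constant sequence is a $1$-orbit.

We now return to the AVE. The following is \cite[Algorithm~4.2]{CYH} with the identity as preconditioner and a constant tolerance.

\begin{alg}\label{alg:dr}{\bf (Inexact Douglas-Rachford splitting)}
Choose $x^0\in\R^n$, $\gamma\in(0,2)$ and $\eta\ge0$. For $k=0,1,\dots$, accept any $x^{k+1}$ with
\[
\bigl\|2A(x^{k+1}-x^k)+\gamma(Ax^k-|x^k|-b)\bigr\|\le\eta\,\bigl\|Ax^k-|x^k|-b\bigr\|.
\]
\end{alg}

\begin{thm}\label{thm:ave}
Let $\|A^{-1}\|\le1$ and $\gamma\in(0,2)$. There is $\bar\eta>0$, depending only on $A$ and $\gamma$, such that the following holds for all $\eta\le\bar\eta$, all $b$ and all $x^0$. If \eqref{eq:ave} is solvable, Algorithm~\ref{alg:dr} converges R-linearly to a solution. Otherwise $\liminf_{k\to\infty}\|x^k\|/k>0$.
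\end{thm}
\begin{proof}
The points $u^k=Ax^k$ form an $(\eta/\gamma)$-orbit of
\[
Tu=(1-\tfrac\gamma2)u+\tfrac\gamma2\bigl(|A^{-1}u|+b\bigr).
\]
This map is $\frac\gamma2$-averaged, and its fixed points are the images under $A$ of the solutions. The map $I-T$ is affine on $2^n$ polyhedral cones. Its linear parts $\frac\gamma2(I-\operatorname{diag}(\pm1)A^{-1})$ do not depend on $b$. By Lemma~\ref{lem:pa} and Theorems~\ref{thm:three} and~\ref{thm:length}, inequality \eqref{eq:length} holds with $C=C(A,\gamma)$. Take $\bar\eta=\gamma/(4C)$ and apply Theorem~\ref{thm:main} to $\{u^k\}$.

If there is a solution, the orbit converges. It is therefore bounded, and \eqref{eq:eb} holds along it for some $\mu\ge1$ \cite{Rob}. By \eqref{eq:sums}, the tails $t_k=\sum_{i\ge k}r_i$ satisfy $t_k\le8C\mu(t_k-t_{k+1})$. So they decay geometrically, which gives R-linear convergence.

If there is no solution, the range of $I-T$ is a finite union of polyhedra that misses $0$. Hence $\inf_kr_k>0$, and the first inequality in \eqref{eq:sums} gives linear growth.
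\end{proof}

\begin{rem}
Linear convergence and divergence are asserted in \cite[Theorems~4.4 and~4.5]{CYH} under a tolerance defined through $\mu$. We do not use those results. The constant $\mu$ is undefined when there is no solution, and the divergence proof there applies Brouwer's theorem to a map that need not preserve the ball in question. Our $\bar\eta$ is a different and very conservative tolerance, and we make no claim about the one in \cite{CYH}.
\end{rem}

\section{Examples}\label{sec:ex}
One might hope that semialgebraicity could replace piecewise affinity, as it does in the KL theory. The first example shows that it cannot.

\begin{exam}\label{ex:poly}
Identify $\R^3$ with $\mathbb{C}\times\R$, and let
\[
M(w,s)=\bigl((|w|^2+\mathrm{i}s^3)\,w,\ s^5\bigr).
\]
The quadratic form of the Jacobian of $M$, in a direction $(\xi,\zeta)$, is at least
\[
|w|^2|\xi|^2-3|w||\xi|\,s^2|\zeta|+5s^4\zeta^2\ge0.
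\]
So $M$ is a polynomial maximal monotone operator, and its only zero is the origin. Let $T=(I+M)^{-1}$.

For $0<t\le1$ let $\Sigma$ be the circle $|w|=t^7$, $s=t^4$. Its image $\Sigma'=(I+M)\Sigma$ is the circle of radius $t^7|1+t^{14}+\mathrm{i}t^{12}|$ at height $t^4+t^{20}$. For $x\in\Sigma'$ we have $Tx\in\Sigma$, and
\[
\|x-Tx\|=\|M(Tx)\|\ge t^{19},\qquad\dist(Tx,\Sigma')\le t^{20}+t^7(t^{14}+t^{24})\le3t^{20}.
\]
Hence some $3t$-orbit stays on $\Sigma'$ forever. As $t$ is arbitrarily small, no positive tolerance is safe for $T$, even for starting points arbitrarily close to the solution.
\end{exam}

The second example shows that both main theorems need finite dimension; compare \cite{GIS}.

\begin{exam}\label{ex:hilbert}
On $\ell^2$ let $(Tx)_0=x_0$ and $(Tx)_j=(1-2^{-j})x_j$ for $j\ge1$. This is the proximal map of the convex function $\frac12\sum_{j\ge1}x_j^2/(2^j-1)$, and \eqref{eq:bt} holds with $K=1$.

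Start from $x^0_0=0$ and $x^0_j=1/j$. For $2^{j-1}\le k<2^j$, coordinate $j$ alone gives $r_k\ge2^{-j}/(4j)$. So $\sum_kr_k=\infty$. Adding the error $\alpha r_k$ to coordinate $0$ at each step leaves all residuals unchanged. For every $\alpha>0$ this gives an unbounded $\alpha$-orbit, although $T$ has fixed points.
\end{exam}

\section{Conclusions}\label{sec:con}
The method of \cite{CYH} suggested that an inexact splitting iteration can run with a fixed relative tolerance and no correction step. In Euclidean $\R^n$ we have shown the following.
\begin{enumerate}[(i)]
\item For a nonexpansive map this is possible exactly when the map has bounded turning. If no positive tolerance is safe, then every positive tolerance admits a nonconstant periodic orbit.
\item For the proximal point method on a proper closed convex function, every tolerance below $1$ is safe. For sequences satisfying \eqref{eq:abs}, convexity and the existence of a minimizer can replace the KL property.
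\item All averaged piecewise affine maps have a positive safe tolerance, while some resolvents of polynomial monotone operators have none.
\end{enumerate}
The constants in the length estimates are very large. Our bound on $C$ is $(2nK)^{O(n^2)}$, and the proof of Lemma~\ref{lem:cuts} adds one exponential per dimension to $\Gamma$. This does not affect the admissible tolerances in (ii), but the tolerances obtained in (i) and (iii) are not practical values. We do not know the optimal size of either constant.

\end{document}
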